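\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\numberwithin{lemma}{section}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1.} }{\hfill$\square$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hT}{\widehat{\Theta}}
\newcommand{\hth}{\hat{\theta}}

\begin{document}

\title{Worst-Case Size of the Conditional Likelihood Ratio Test with a Data-Dependent Search Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The conditional likelihood ratio (CLR) test can be approximated by minimizing the continuously updating GMM objective over a finite search set. In the Gaussian model with known variance, a deterministic set may make the test conservative, but cannot make it over-reject. We determine how large the size can be in this model when the set is chosen from the data and then held fixed in computing the critical value. In linear IV with one endogenous regressor, $k\geq3$ instruments and an arbitrary nonsingular variance matrix, the worst-case size at nominal level $\alpha<1/2$ has exact order $\min\{1,k\alpha\sqrt{\log(1/\alpha)}\}$. This order is reached, on nearly singular designs, by adding the global minimizer to any fixed grid, so that the statistic itself is exact. With $q$ endogenous regressors, $k^{q}$ replaces $k$, up to constants depending on $q$ and powers of $\log(1/\alpha)$. With one regressor, strong instruments and a grid that is coarse near the null, adding the minimizer moves the limiting null rejection probability from zero to $2\alpha$.
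\end{abstract}

\section{Introduction}

The conditional likelihood ratio (CLR) test of Moreira (2003) controls size in the linear instrumental variable (IV) model however weak the instruments are. Andrews, Moreira, and Stock (2006) study its power under homoskedasticity. Moreira and Moreira (2019) allow heteroskedastic and autocorrelated (HAC) errors, and Andrews and Mikusheva (2016) treat general moment conditions. In these extensions, both the statistic and its simulated critical value involve the global minimum of the non-convex continuously updating GMM (CU--GMM) objective.

Moreira and Sharifvaghefi (2026) ask what happens when this minimum is taken over a deterministic grid. They show that a grid with no other point near the null value drives the null rejection probability to zero, and can do the same to power. They also show that inserting the unknown true parameter in the grid can inflate power spuriously. They remark that their analysis could be extended to random search sets whose other points stay away from the zeros of the population moments. Exact minimization in linear IV is developed by Moreira, Newey, and Sharifvaghefi (2026) and Borelli, Exel, Moreira, and Sharifvaghefi (2026). Schlemper and Moreira (2026) address the related problem of inverting tests on a grid.

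A grid that misses the minimizer has an obvious repair. The researcher can find the minimizer once, on the observed data, and add it to the grid, perhaps with a fine mesh around it. The enlarged grid is then used for the statistic and for the many simulated draws. This is the feasible counterpart of inserting the true parameter, and it makes the statistic exact. None of the papers above recommends it, and Moreira, Newey, and Sharifvaghefi (2026) point out that the minimization must also be performed on the simulated data. To our knowledge, however, the cost of such shortcuts has not been determined.

We show that the size distortion changes sign, and we find how large it can be. All results are for the Gaussian model with known variance and nominal level $\alpha<1/2$. With one endogenous regressor and $k$ instruments, no rule for choosing the search set gives size above a constant times $k\alpha\sqrt{\log(1/\alpha)}$. For $k\geq3$, adding the minimizer to any fixed grid already reaches this order, truncated at one. For example, a nominal 5\% test with ten instruments can reject a true null 65\% of the time. With $q$ endogenous regressors the inflation factor is $k^{q}$, up to logarithms of $\alpha$ and constants depending on $q$. Refining the grid within a fixed distance of the minimizer does not remove this factor, however fine the refinement.

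The problem is one of multiple testing, in the tradition of Davies (1977), and taking the worst case over selection rules follows Berk et al.\ (2013). The usual upcrossing formulas are not directly available here. At each parameter value the statistic is a different quadratic function of a normal vector, with its own critical value. We combine the inequality of Ehrhard (1983) with a discretization lemma for polynomials under an arbitrary weight. Norming sets for polynomials go back to Ehlich and Zeller (1964); see also Calvi and Levenberg (2008) and, for subsets of the line, Pinasco and Venuti (2026). We need a weighted, one-sided version and prove it in full. Our lower bounds use nearly singular variance matrices. Special variance matrices are also the source of the low-power designs that Moreira, Ridder, and Sharifvaghefi (2026) find for other tests.

Our results have three limitations. The designs behind the lower bounds are extreme and need not resemble a given application. The constants in the upper bounds are not optimized. For $q\geq2$, the upper and lower bounds differ by a power of $\log(1/\alpha)$.

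Section \ref{sec:setup} defines the model and the test. Section \ref{sec:main} states the size bounds, and Section \ref{sec:num} evaluates those that have closed forms. Section \ref{sec:conc} concludes. All proofs are in the supplement.

\bigskip
\noindent\textbf{Notations:} We fix $\alpha\in(0,1/2)$ and write $z=\Phi^{-1}(1-\alpha)$ and $L=\log(1/\alpha)$, where $\Phi$ is the standard normal distribution function. The $1-\alpha$ quantile of $\chi^2_q$ is $\chi^2_{q,1-\alpha}$. The symbols $C$ and $c$ denote positive absolute constants, while $C_q$ and $c_q$ may depend on $q$. Their values can change between lines. Norms are Euclidean for vectors and spectral for matrices, and $e_i$ is the $i$th coordinate vector.

\section{Conditional inference on a search set}\label{sec:setup}

\subsection{Model and notation}

Let $g_T(\theta)\in\R^k$, $\theta\in\R^q$, be standardized sample moments with mean $m_T(\theta)$. The null hypothesis is $H_0:m_T(\theta_0)=0$.

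\begin{assumption}[Gaussian Moments]\label{a:gauss}
The process $g_T$ is Gaussian with continuous paths and known covariance function $\Sigma(\theta,\tilde\theta)$. Each $\Sigma(\theta,\theta)$ is nonsingular.
\end{assumption}

Our main case is the linear IV model with outcome $y$, endogenous regressors $D$ and instruments $Z$. Put $R=Z'(y,D)/\sqrt T$ and $b(\theta)=(1,-\theta')'$.

\begin{assumption}[Linear IV]\label{a:iv}
We have $k\geq q$ and $g_T(\theta)=Rb(\theta)$. The $k\times(q+1)$ matrix $R$ is normal with mean $(\mu\theta^*,\mu)$, and $\widetilde\Sigma=\mathrm{var}(\mathrm{vec}\,R)$ is known and positive definite.
\end{assumption}

A \emph{null design} is a pair $(\mu,\widetilde\Sigma)$ together with $\theta^*=\theta_0$. Homoskedastic errors give a Kronecker product $\widetilde\Sigma=\Omega\otimes\Psi$, with $\Omega$ of order $q+1$. For HAC errors we leave $\widetilde\Sigma$ unrestricted.

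\subsection{The CLR test on a search set}

The CU--GMM objective is $Q_T(\theta)=g_T(\theta)'\Sigma(\theta,\theta)^{-1}g_T(\theta)$. As in Andrews and Mikusheva (2016), split the data into
\[
S=\Sigma(\theta_0,\theta_0)^{-1/2}g_T(\theta_0),\qquad
h_T(\theta)=g_T(\theta)-\Sigma(\theta,\theta_0)\Sigma(\theta_0,\theta_0)^{-1}g_T(\theta_0).
\]
These are independent, and $S\sim\mathcal N(0,I_k)$ under $H_0$. Define
\[
a_\theta=\Sigma(\theta,\theta)^{-1/2}h_T(\theta),\qquad
B_\theta=\Sigma(\theta,\theta)^{-1/2}\Sigma(\theta,\theta_0)\Sigma(\theta_0,\theta_0)^{-1/2}.
\]
Then $Q_T(\theta_0)-Q_T(\theta)=F_\theta(S)$, where
\begin{equation}\label{eq:F}
F_\theta(s)=\|s\|^2-\|a_\theta+B_\theta s\|^2 .
\end{equation}
The matrix $B_\theta$ is the covariance between two standardized vectors, so $\|B_\theta\|\leq1$. Hence $F_\theta$ is convex in $s$.

For a finite set $\Theta$ containing $\theta_0$, let $LR_T(\Theta,s)=\max_{\theta\in\Theta}F_\theta(s)$. Let $c_\alpha(h_T,\Theta)$ be the smallest $1-\alpha$ quantile of $LR_T(\Theta,S^*)$, where $S^*\sim\mathcal N(0,I_k)$ is a fresh draw and $h_T$ and $\Theta$ are held fixed. For deterministic $\Theta$, these are the statistic and critical value of Moreira and Sharifvaghefi (2026). We use the same formulas with a random set.

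\begin{assumption}[Search Rule]\label{a:rule}
The set $\hT$ is finite and contains $\theta_0$. It is a measurable function of the data and, possibly, of independent random numbers.
\end{assumption}

The test rejects when
\begin{equation}\label{eq:test}
LR_T(\hT,S)>c_\alpha(h_T,\hT).
\end{equation}
We write $\bar\alpha(k,q)$ for the supremum of the probability of (\ref{eq:test}) over all linear IV null designs and all search rules.

Under Assumption \ref{a:iv}, $Q_T$ almost surely has a global minimizer (Lemma \ref{l:exist}). Let $\hth$ be a measurable choice of one. If $\hth\in\hT$, the left side of (\ref{eq:test}) is the exact likelihood ratio statistic, and the right side is at most the exact critical value.

\section{Data-dependent search sets and size}\label{sec:main}

If $\hT$ does not depend on $S$, conditioning shows that (\ref{eq:test}) has null probability at most $\alpha$. Otherwise the rule can select a point at which $F_\theta(S)$ happens to be large. Convexity places a first limit on this effect.

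\begin{proposition}\label{p:univ}
Suppose Assumptions \ref{a:gauss} and \ref{a:rule} hold. Under $H_0$, the probability of (\ref{eq:test}) is at most $\Pr(\chi^2_k>z^2)$. For every $k$, equality holds for some nonlinear model with $q=1$ and some search rule.
\end{proposition}

We next turn to linear IV, starting with the setting in which Moreira and Sharifvaghefi (2026, Corollary 1) obtain a null rejection probability of zero. Their conditions on the instruments and the grid imply those below.

\begin{assumption}[Strong Instruments, Coarse Grid]\label{a:strong}
The matrix $\widetilde\Sigma$ is fixed, and $\mu/\sqrt T$ converges to a matrix $\Gamma$ of rank $q$. The deterministic finite grids $\Theta_T$ contain $\theta_0$, and $\sqrt T\min_{\theta\in\Theta_T\setminus\{\theta_0\}}\|\theta-\theta_0\|\to\infty$.
\end{assumption}

\begin{theorem}\label{t:strong}
Suppose Assumptions \ref{a:iv} and \ref{a:strong} hold and $\theta^*=\theta_0$. As $T\to\infty$, the probability of (\ref{eq:test}) tends to zero if $\hT=\Theta_T$. It tends to $\Pr(\chi^2_q>z^2)$ if $\hT=\Theta_T\cup\{\hth\}$.
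\end{theorem}

For $q=1$ the second limit is $2\alpha$. The added point tells the simulation on which side of $\theta_0$ the estimate fell, so a two-sided statistic is compared with a one-sided critical value. For $q=k$ the limit equals the bound in Proposition \ref{p:univ}.

Under weak identification the objective can have many local minima, and the rule can choose among them. Our main result determines the effect of this choice.

\begin{theorem}\label{t:one}
Suppose Assumption \ref{a:iv} holds with $q=1$.

(i) For every null design and every search rule satisfying Assumption \ref{a:rule}, the probability of (\ref{eq:test}) is at most $Ck\alpha\sqrt L$. If $\widetilde\Sigma$ is a Kronecker product, it is at most $C\alpha\sqrt L$.

(ii) For every finite grid $\Theta_P\ni\theta_0$ and every $\eta>0$, there is a null design in which the test with $\hT=\Theta_P\cup\{\hth\}$ rejects with probability at least
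\begin{equation}\label{eq:low}
\max\left\{1-(1-2\alpha)^k,\ 1-\big(1-e^{-z^2/2}\big)^{\lfloor k/3\rfloor}\right\}-\eta .
\end{equation}
\end{theorem}

The two parts match up to an absolute constant.

\begin{corollary}\label{c:one}
For all $k\geq3$ and $\alpha\in(0,1/2)$,
\[
c\min\{1,k\alpha\sqrt L\}\ \leq\ \bar\alpha(k,1)\ \leq\ C\min\{1,k\alpha\sqrt L\}.
\]
For a target size $\alpha_0\in(0,1/2)$, the supremum of the nominal levels $\alpha$ with $\bar\alpha(k,1)\leq\alpha_0$ lies between two constant multiples of $\alpha_0/\{k\sqrt{\log(k/\alpha_0)}\}$.
\end{corollary}

To prove part (i), we note that a rejection requires some $F_\theta(S)$ to exceed its own $1-\alpha$ quantile. After clearing denominators, $F_\theta(s)$ is a polynomial of degree at most $2k$ in $\theta$. We show that $O(k\sqrt L)$ values of $\theta$ detect every such exceedance, up to a relative error of order $1/L$. An error of that order changes a tail probability by only a constant factor. For part (ii), we show that linear IV contains, as a limit, any normal location model whose mean follows a rational curve of degree $k$ through the origin. We then let the curve trace $k$ orthogonal lines or $\lfloor k/3\rfloor$ orthogonal circles.

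A natural response is to add a fine mesh around $\hth$ instead of a single point. The next theorem covers such refinements and any number of regressors.

\begin{theorem}\label{t:many}
Suppose Assumptions \ref{a:iv} and \ref{a:rule} hold.

(i) For every null design and every search rule, the probability of (\ref{eq:test}) is at most $C_qk^q\alpha L^{2q+2}$. If $\widetilde\Sigma$ is a Kronecker product, the factor $k^q$ can be dropped.

(ii) Fix a finite grid $\Theta_P\ni\theta_0$, a radius $\rho>0$ and $\eta>0$. There is a null design, with $\mu=0$ and independent rows of $R$, in which every rule satisfying
\[
\hth\in\hT\subset\Theta_P\cup\{\theta:\|\theta-\hth\|\leq\rho\}
\]
rejects with probability at least $\Pr(M_{k,q}>\chi^2_{q,1-\alpha})-\eta$. Here $M_{k,q}$ is the sum of the $q$ largest of $k$ independent $\chi^2_1$ variables.
\end{theorem}

\begin{corollary}\label{c:many}
For all $k\geq q$ and $\alpha\in(0,1/2)$,
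\[
c_q\min\{1,k^q\alpha L^{1-q}\}\ \leq\ \bar\alpha(k,q)\ \leq\ C_qk^q\alpha L^{2q+2}.
\]
For fixed $q$ and $\alpha$, $\bar\alpha(k,q)\to1$ as $k\to\infty$.
\end{corollary}

The design in part (ii) needs no serial correlation. It arises when the instruments are indicators of $k$ groups, each with its own nearly singular error variance. When $q=1$, the lower bound is $1-(1-\alpha)^k-\eta$, which is essentially the cost of reporting the most significant of $k$ independent tests.

\section{Numerical magnitudes}\label{sec:num}

Table \ref{tab} evaluates the closed-form bounds at $\alpha=0.05$ with one endogenous regressor. No simulation is involved.

\begin{table}[h]
\centering
\caption{Bounds on the worst-case size of a nominal 5\% test, $q=1$}\label{tab}
\begin{tabular}{lccccc}
\toprule
Number of instruments $k$ & 1 & 2 & 4 & 10 & 50\\
\midrule
Lower bound, local refinement (Theorem \ref{t:many}) & .050 & .097 & .185 & .401 & .923\\
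Lower bound, minimizer added (Theorem \ref{t:one}) & .100 & .190 & .343 & .651 & .994\\
Upper bound, any rule (Proposition \ref{p:univ}) & .100 & .259 & .609 & .988 & 1.000\\
\bottomrule
\end{tabular}
\end{table}

Well-behaved designs are also affected. The limit $\Pr(\chi^2_q>z^2)$ in Theorem \ref{t:strong} is $0.10$, $0.26$ and $0.44$ for $q=1$, $2$ and $3$. That theorem allows homoskedastic errors and assumes strong instruments.

\section{Conclusion}\label{sec:conc}

In the Gaussian model, a deterministic grid can only lower the null rejection probability of the CLR test. A grid fitted to the data can raise it, even when the statistic is computed exactly. With one endogenous regressor and at least three instruments, the worst case has order $\min\{1,k\alpha\sqrt{\log(1/\alpha)}\}$. The sharp power of the logarithm for several regressors remains open.

Two precautions restore the size guarantee. The search set can be built from $h_T$ and simulated draws alone. Alternatively, the whole search rule can be rerun on every simulated draw, in which case the conditioning argument of Andrews and Mikusheva (2016) applies to the resulting statistic. Without one of these, an accurate minimum on the observed data gives no assurance that the test has its nominal size.

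\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, D. W. K., M. J. Moreira, and J. H. Stock (2006). Optimal two-sided invariant similar tests for instrumental variables regression. \emph{Econometrica} 74, 715--752.

Andrews, I. and A. Mikusheva (2016). Conditional inference with a functional nuisance parameter. \emph{Econometrica} 84, 1571--1612.

Barvinok, A. (2014). Thrifty approximations of convex bodies by polytopes. \emph{International Mathematics Research Notices} 2014, 4341--4356.

Berk, R., L. Brown, A. Buja, K. Zhang, and L. Zhao (2013). Valid post-selection inference. \emph{Annals of Statistics} 41, 802--837.

Borelli, L., G. Exel, M. J. Moreira, and M. Sharifvaghefi (2026). On nonlinear eigenvalue methods for estimation and identification-robust inference in moment restriction models. arXiv:2612.40205.

Calvi, J.-P. and N. Levenberg (2008). Uniform approximation by discrete least squares polynomials. \emph{Journal of Approximation Theory} 152, 82--100.

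Cheney, E. W. (1966). \emph{Introduction to Approximation Theory}. McGraw-Hill.

Davies, R. B. (1977). Hypothesis testing when a nuisance parameter is present only under the alternative. \emph{Biometrika} 64, 247--254.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. \emph{Journal of Approximation Theory} 10, 227--236.

Ehlich, H. and K. Zeller (1964). Schwankung von Polynomen zwischen Gitterpunkten. \emph{Mathematische Zeitschrift} 86, 41--44.

Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Mathematica Scandinavica} 53, 281--301.

Hautus, M. L. J. (1969). Controllability and observability conditions of linear autonomous systems. \emph{Indagationes Mathematicae} 31, 443--448.

Moreira, H. and M. J. Moreira (2019). Optimal two-sided tests for instrumental variables regression with heteroskedastic and autocorrelated errors. \emph{Journal of Econometrics} 213, 398--433.

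Moreira, M. J. (2003). A conditional likelihood ratio test for structural models. \emph{Econometrica} 71, 1027--1048.

Moreira, M. J., W. K. Newey, and M. Sharifvaghefi (2026). An algebraic approach to continuously updating GMM: Estimation and inference. arXiv:2609.36445.

Moreira, M. J., G. Ridder, and M. Sharifvaghefi (2026). Power bounds and efficiency loss for asymptotically optimal tests in IV regression. arXiv:2603.21004.

Moreira, M. J. and M. Sharifvaghefi (2026). Properties of the conditional likelihood ratio test under discrete approximation. arXiv:2607.04380.

Pinasco, D. and M. V. Venuti (2026). Optimal polynomial meshes beyond geometric boundary regularity via Green sublevels. arXiv:2608.27618.

Schlemper, G. and M. J. Moreira (2026). Confidence sets under weak identification: Theory and practice. arXiv:2604.04279.

}

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S-\arabic{section}}
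\begin{center}\Large\textbf{Supplement}\end{center}

We drop the subscript $T$ and take $\theta_0=0$. In linear IV this amounts to replacing $y$ by $y-D\theta_0$. We write $R=(r,X)$, so that $g(\theta)=r-X\theta$.

Two elementary facts are used repeatedly. First, by (\ref{eq:F}) and $\|B_\theta\|\leq1$,
\begin{equation}\label{eq:small}
F_\theta(s)\geq0\quad\text{implies}\quad\|a_\theta\|\leq2\|s\| .
\end{equation}
Second, suppose $f\leq f_0+\delta$ on a ball of standard normal probability $1-\beta$, with $\beta<\alpha$. Then the $1-\alpha$ quantile of $f(S^*)$ is at most $\delta$ plus the $1-\alpha+\beta$ quantile of $f_0(S^*)$. We call this the \emph{quantile comparison}.

\section{Preliminary lemmas}

\begin{lemma}\label{l:exist}
Under Assumption \ref{a:iv}, $Q$ almost surely attains its infimum on $\R^q$.
\end{lemma}

\begin{proof}
For $b\neq0$ in $\R^{q+1}$, let $V_b=(b'\otimes I_k)\widetilde\Sigma(b\otimes I_k)$ and $Q[b]=(Rb)'V_b^{-1}Rb$. This function is smooth and homogeneous of degree zero, and $Q(\theta)=Q[b(\theta)]$. It has a minimizer $b$ on the unit sphere. We show that the first coordinate of $b$ is almost surely nonzero.

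Put $\lambda=V_b^{-1}Rb$ and $\mathrm{vec}\,M=\mathrm{vec}\,R-\widetilde\Sigma(b\otimes\lambda)$. Then $Mb=0$, and the first-order condition is $M'\lambda=0$. Consider all triples $(b,\lambda,M)$ that satisfy these equations, with $b$ a unit vector whose first coordinate is zero. Those with $\lambda\neq0$ form a manifold of dimension $(q-1)+k+(k-1)q$. Those with $\lambda=0$ form one of dimension $(q-1)+kq$. Both dimensions are below $k(q+1)$, and $R$ is a smooth function of the triple. The corresponding values of $R$ therefore form a null set.
\end{proof}

\begin{lemma}\label{l:tail}
Let $F$ be a non-constant convex polynomial of degree at most two on $\R^k$. Put $Y=F(S^*)-\E F(S^*)$, and let $y$ be its $1-\alpha$ quantile, with $\alpha<1/240$. Then $y>0$,
\[
\Pr(Y<-33y)\leq\alpha,\qquad\text{and}\qquad\Pr\{Y>(1-z^{-2})y\}\leq5\alpha .
\]
\end{lemma}

\begin{proof}
After a rotation, $Y=\sum_i\{\lambda_i(S_i^{*2}-1)+\beta_iS_i^*\}$. Its variance is $v^2=\sum_i(2\lambda_i^2+\beta_i^2)$, and its fourth cumulant is $48\sum_i(\lambda_i^4+\lambda_i^2\beta_i^2)\leq12v^4$. Thus $\E Y^4\leq15v^4$, and H\"older's inequality gives $\E Y^+=\E|Y|/2\geq v/(2\sqrt{15})$. The Paley--Zygmund inequality for $Y^+$ yields $\Pr(Y>v/16)\geq1/240$. Hence $y\geq v/16$.

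Ehrhard (1983) shows that, for nonempty convex sets $K_0,K_1$ and $t\in[0,1]$,
\[
\Phi^{-1}\{\Pr(S^*\in tK_1+(1-t)K_0)\}\geq t\,\Phi^{-1}\{\Pr(S^*\in K_1)\}+(1-t)\,\Phi^{-1}\{\Pr(S^*\in K_0)\}.
\]
Applied to the sublevel sets of $F$, this shows that $x\mapsto\Phi^{-1}\{\Pr(Y\leq x)\}$ is concave. The distribution of $Y$ is continuous and its support is an interval. So the inverse $\psi$ of this map is convex and increasing, $Y$ is distributed as $\psi(S_1^*)$, and $y=\psi(z)$.

Jensen's inequality gives $\psi(0)\leq0$. Also $\psi(0)\geq-v\geq-16y$, because a median lies within one standard deviation of the mean. By convexity,
\[
\psi(-z)\geq2\psi(0)-y\geq-33y,\qquad\psi(z-1/z)\leq(1-z^{-2})y .
\]
The first inequality gives the lower-tail bound. The second bounds the upper tail by
\[
1-\Phi(z-1/z)\leq\alpha+e\,\Phi'(z)/z\leq\alpha+e(1+z^{-2})\alpha\leq5\alpha,
\]
where we used Mills' inequality and $z>2$.
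\end{proof}

Let $\Theta\subset\R^q$ be finite, let $w$ be a positive function on $\Theta$, and let $n\geq1$ and $\varepsilon\in(0,1)$. Call $\mathcal X\subset\Theta$ a \emph{detecting set} if every real polynomial $P$ of degree at most $n$ that satisfies $-33w\leq P\leq(1-\varepsilon)w$ on $\mathcal X$ also satisfies $P\leq w$ on $\Theta$.

\begin{lemma}\label{l:mesh}
(a) Let $m\geq1$ be an integer and $N=(m+1)(mn+1)^q$. If $N(1-\varepsilon/34)^m\leq1$, there is a detecting set with at most $N$ points.

(b) If $q=1$, there is a detecting set with at most $Cn/\sqrt\varepsilon$ points.
\end{lemma}

\begin{proof}[Proof of (a)]
We use the standard device of passing to a high power, as in Barvinok (2014). Let $\mathcal V$ be the span of the functions $P/w^j$ on $\Theta$, where $0\leq j\leq m$ and $\deg P\leq jn$. Its dimension is at most $N$. Choose $\dim\mathcal V$ points of $\Theta$ that maximize the absolute determinant of a basis evaluated at those points, and call this set $\mathcal X$. By Cramer's rule the associated Lagrange functions are bounded by one. So $\max_\Theta|f|\leq N\max_{\mathcal X}|f|$ for all $f\in\mathcal V$. Taking $f=(33+P/w)^m$ gives $|33+P/w|^m\leq N(34-\varepsilon)^m\leq34^m$ on $\Theta$.
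\end{proof}

\begin{proof}[Proof of (b)]
If $|\Theta|\leq n+1$, take $\mathcal X=\Theta$. Otherwise $\|P\|_w=\max_\Theta|P|/w$ is a norm on polynomials of degree at most $n$.

\emph{Step 1: a partition.} By the Chebyshev alternation theorem (Cheney, 1966, Chapter 3), there are a polynomial $P_0$ of degree $n$ with $\|P_0\|_w=1$ and points $x_0<\dots<x_n$ of $\Theta$ with $P_0(x_j)=(-1)^{n-j}w(x_j)$. Put $\omega(\theta)=\prod_j(\theta-x_j)$. Lagrange interpolation gives
\begin{equation}\label{eq:lag}
\frac{P(\theta)}{\omega(\theta)}=\sum_j\frac{P(x_j)/\omega'(x_j)}{\theta-x_j}.
\end{equation}
For $P=P_0$ the numerators equal $A_j=w(x_j)/|\omega'(x_j)|>0$. For general $P$ they are bounded in absolute value by $A_j\|P\|_w$.

The polynomial $P_0$ has one zero in each interval $(x_{j-1},x_j)$. Let $\Xi$ consist of these zeros, the $x_j$, and the points $\min\Theta-1$ and $\max\Theta+1$. Call the $2n+2$ open intervals between consecutive points of $\Xi$ \emph{gaps}.

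Fix a gap $I=(x,x')$. We claim that there are constants $\kappa_\xi\geq0$ for $\xi\in\Xi$, at least two of them positive, and a function $G>0$ on $I$, such that $G\leq3w$ on $I\cap\Theta$ and, for every $P$,
\begin{equation}\label{eq:rep}
\frac{P(\theta)}{G(\theta)}=\sum_\xi\beta_\xi\,p_\xi(\theta),\qquad
p_\xi(\theta)=\frac{\kappa_\xi/|\theta-\xi|}{\sum_{\xi'}\kappa_{\xi'}/|\theta-\xi'|},\qquad\theta\in I .
\end{equation}
Here the $\beta_\xi$ are constants with $|\beta_\xi|\leq\|P\|_w$.

For the two outer gaps, take $G=|P_0|$, $\kappa_{x_j}=A_j$ and all other $\kappa_\xi=0$. The claim then follows from (\ref{eq:lag}). Any other gap has a zero $\zeta$ of $P_0$ as an endpoint, and $(\theta-x_j)(\zeta-x_j)>0$ for all $j$ and all $\theta\in I$. Subtracting (\ref{eq:lag}) at $\zeta$ from (\ref{eq:lag}) at $\theta$ gives
\begin{equation}\label{eq:lag2}
\frac{P(\theta)}{\omega(\theta)(\theta-\zeta)}=\frac{P(\zeta)/\omega(\zeta)}{\theta-\zeta}-\sum_j\frac{P(x_j)/\omega'(x_j)}{|\zeta-x_j|\,|\theta-x_j|}.
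\end{equation}
Set $\kappa_{x_j}=A_j/|\zeta-x_j|$ and $\kappa_\zeta=\max_{\|P\|_w\leq1}|P(\zeta)/\omega(\zeta)|$, and let all other $\kappa_\xi$ be zero. With $G=|\omega(\theta)(\theta-\zeta)|\sum_\xi\kappa_\xi/|\theta-\xi|$, we obtain (\ref{eq:rep}). Identity (\ref{eq:lag2}) for $P_0$ shows that $G=\kappa_\zeta|\omega|+|P_0|$. The same identity for the polynomial $P_1$ that attains $\kappa_\zeta$ shows that $\kappa_\zeta|\omega|\leq|P_1|+|P_0|$. Hence $G\leq3w$ on $I\cap\Theta$.

\emph{Step 2: a parameter in which $P/G$ is smooth.} Parametrize $I$ by $t\in\R$ through $e^t=(\theta-x)/(x'-\theta)$, and let dots denote derivatives in $t$. Then $p_\xi$ is proportional to $\kappa_\xi/(|x-\xi|+|x'-\xi|e^t)$. Define
\[
u_\xi=\frac{|x'-\xi|e^t}{|x-\xi|+|x'-\xi|e^t},\qquad U=\sum_\xi p_\xi u_\xi,\qquad\phi=U(1-U)>0,
\]
\[
J=\sum_\xi p_\xi u_\xi(1-u_\xi),\qquad K=\sum_\xi p_\xi(u_\xi-U)^2 .
\]
Direct computation gives
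\[
\dot u_\xi=u_\xi(1-u_\xi),\qquad\dot p_\xi=-p_\xi(u_\xi-U),\qquad\dot U=J-K,\qquad\phi=J+K .
\]
In particular $|\dot\phi|\leq|\dot U|\leq\phi$. Since $|u_\xi-U|\leq u_\xi(1-U)+(1-u_\xi)U$, we have $\sum_\xi|\dot p_\xi|\leq2\phi$. Differentiating once more, $\sum_\xi|\ddot p_\xi|\leq K+J+|\dot U|\leq2\phi$.

Introduce the parameter $\tau$ with $d\tau=\sqrt\phi\,dt$. For $f=P/G$ with $\|P\|_w\leq1$, representation (\ref{eq:rep}) gives
\begin{equation}\label{eq:der}
\left|\frac{df}{d\tau}\right|\leq2\sqrt\phi\leq1,\qquad
\left|\frac{d^2f}{d\tau^2}\right|=\left|\frac{\ddot f}{\phi}-\frac{\dot f\dot\phi}{2\phi^2}\right|\leq3 .
\end{equation}

\emph{Step 3: the total length is $O(n)$.} Let $\Lambda_I=\int\sqrt\phi\,dt$ be the length of $I$ in the parameter $\tau$. Since $\phi=2J-\dot U$ and $J\leq\phi$,
\[
\sqrt\phi\leq2\sqrt J-\frac{d}{dt}\big(2\arcsin\sqrt U\big),\qquad\text{so}\qquad\Lambda_I\leq\pi+2\int\max_\xi\sqrt{u_\xi(1-u_\xi)}\,dt .
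\]
The endpoints of $I$ contribute zero to the maximum. Any other $\xi$ satisfies $\sqrt{u_\xi(1-u_\xi)}\leq e^{-|t-t_\xi|/2}$, where $t_\xi=\log(|x-\xi|/|x'-\xi|)$.

Place all points at distance at least $|I|$ from $I$ in one group. Group the remaining points by the side of $I$ on which they lie and by the integer $m$ for which their distance is in $[2^m,2^{m+1})$. Let $\nu_I$ be the number of nonempty groups of this second kind. In each group the values $t_\xi$ lie in an interval of length $2\log2$, so the group contributes at most $6$ to the integral. Thus $\Lambda_I\leq\pi+12(1+\nu_I)$.

Consider a nonempty group to the left of $I$ with index $m$, and a point $\xi$ in it. The gaps between $\xi$ and $I$ have total length at least $2^m$, and each is shorter than $2^{m+1}$. Charge $|I'|2^{-m}$ to each such gap $I'$, so that the group pays at least one in total.

Now fix $I'$ and $m$. Any gap $I$ that charges $I'$ at index $m$ is longer than $2^m$ and begins less than $2^{m+1}$ to the right of $I'$. There are at most two such gaps. So $I'$ receives at most $2|I'|\sum_{m:\,2^{m+1}>|I'|}2^{-m}\leq8$. Groups on the right are treated in the same way. Hence $\sum_I\nu_I\leq16(2n+2)$, and
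\begin{equation}\label{eq:len}
\sum_I(1+\Lambda_I)\leq Cn .
\end{equation}

\emph{Step 4: choosing the points.} This step adapts the approximation of convex bodies in Dudley (1974). Fix $\lambda>0$ and $\delta\in(0,1]$. On a gap $I$ that meets $\Theta$, let $\tau$ range over $(0,\Lambda_I)$, and put $v=\lambda w/G$ on $I\cap\Theta$. For each $y\in\{-1,-1+\delta,-1+2\delta,\dots\}$ with $y\leq1+4\Lambda_I$, select a point $\tau_y$ of $I\cap\Theta$ that minimizes $v(\tau)+2\tau^2-y\tau$. Let $\mathcal X(\lambda,\delta)$ consist of all selected points together with $\Xi\cap\Theta$. By (\ref{eq:len}), it has at most $Cn/\delta$ elements.

Let $\|P\|_w\leq1$ and $f=P/G$, and take any point $\tau_*$ of $I\cap\Theta$. Choose $y$ within $\delta$ of $f'(\tau_*)+4\tau_*$, and write $d=\tau_y-\tau_*$. The definition of $\tau_y$ and (\ref{eq:der}) give
\[
v(\tau_y)-v(\tau_*)\leq f'(\tau_*)d+\delta|d|-2d^2,\qquad f(\tau_y)-f(\tau_*)\geq f'(\tau_*)d-\tfrac32d^2 .
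\]
Hence $(v-f)(\tau_y)\leq(v-f)(\tau_*)+\delta^2/2$. Since $G\leq3w$, we conclude that, whenever $\|P\|_w\leq1$,
\begin{equation}\label{eq:det}
\max_\Theta\frac Pw\geq\lambda\quad\text{implies}\quad\max_{\mathcal X(\lambda,\delta)}\frac Pw\geq\lambda-\tfrac32\delta^2 .
\end{equation}

Take $\mathcal X=\mathcal X(1,1/2)\cup\mathcal X(1/53,\sqrt\varepsilon/9)$, and suppose $P\neq0$ satisfies $-33w\leq P\leq(1-\varepsilon)w$ on $\mathcal X$. Applying (\ref{eq:det}) to $\pm P/\|P\|_w$ with the first set gives $\|P\|_w\leq\frac85\cdot33<53$. If $P>w$ somewhere on $\Theta$, apply (\ref{eq:det}) to $P/53$ with the second set. This gives a point of $\mathcal X$ at which $P/w\geq1-80\varepsilon/81$, a contradiction.
\end{proof}

The last lemma embeds rational curves in the linear IV model. The companion form and the eigenvector condition in its proof come from linear systems theory (Hautus, 1969).

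\begin{lemma}\label{l:curve}
Let $\gamma(t)=p(t)/d(t)\in\R^k$, where $d$ is a real polynomial of degree $k$ and the coordinates of $p$ are linearly independent polynomials of degree less than $k$. Let $\mathcal T\subset\R$ be a finite set on which $d\neq0$. For every finite grid $\Theta_P\ni0$ and every $\eta>0$, there is a null design with $q=1$ in which the test with $\hT=\Theta_P\cup\{\hth\}$ rejects with probability at least
\[
\Pr\Big(\max_{t\in\mathcal T}\{2\gamma(t)'S-\|\gamma(t)\|^2\}>z^2\Big)-\eta .
\]
\end{lemma}

\begin{proof}
Take $d$ monic. Its companion matrix $A_0$ satisfies $(tI_k-A_0)(1,t,\dots,t^{k-1})'=d(t)e_k$. Write $p(t)=M(1,t,\dots,t^{k-1})'$ with $M$ invertible. Then
\[
\gamma(t)=N_t^{-1}\nu,\qquad N_t=tI_k-A,\qquad A=MA_0M^{-1},\qquad\nu=Me_k .
\]
If $N_t'u=0$ and $u'\nu=0$ for some $t$ and some $u\neq0$, then $u'\gamma\equiv0$, contrary to linear independence. By compactness, and because $\|N_t'u\|\to\infty$ uniformly as $|t|\to\infty$, there is $c_0>0$ such that
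\begin{equation}\label{eq:hautus}
\|N_t'u\|+|u'\nu|\geq c_0\qquad\text{for all }t\in\R\text{ and }\|u\|=1 .
\end{equation}

Fix any $\theta^\dagger\notin\Theta_P$. For $\sigma>0$ and independent $S,W\sim\mathcal N(0,I_k)$, set
\[
r=S,\qquad X=(I_k/\theta^\dagger+\sigma A)S+\sigma H,\qquad H=\nu+\sigma W .
\]
This is a null design with positive definite variance, and $h(\theta)=-\theta\sigma H$. For $\theta\neq0$, put $t=(1/\theta-1/\theta^\dagger)/\sigma$. Then $g(\theta)=\theta\sigma(N_tS-H)$. Up to a common sign,
\[
a_\theta=-(N_tN_t'+\sigma^2I_k)^{-1/2}H,\qquad B_\theta=(N_tN_t'+\sigma^2I_k)^{-1/2}N_t ,
\]
and therefore $I_k-B_\theta'B_\theta=\sigma^2(N_t'N_t+\sigma^2I_k)^{-1}$.

Let $\sigma\to0$. Each $t\in\mathcal T$ corresponds to a finite $\theta$ at which $F_\theta(S)\to2\gamma(t)'S-\|\gamma(t)\|^2$. Since $\hth\in\hT$, the statistic is at least the maximum in the lemma minus $o_p(1)$.

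It remains to show that the critical value is at most $z^2+o_p(1)$. At the nonzero grid points $|t|\to\infty$, so $a_\theta$ and $I_k-B_\theta'B_\theta$ tend to zero. If $\hth=0$, there is nothing more to prove. Otherwise $\|a_{\hth}\|\leq2\|S\|$ by (\ref{eq:small}). At the corresponding value of $t$, every unit vector $u$ satisfies $|u'H|\leq\|a_{\hth}\|(\|N_t'u\|+\sigma)$. Combining this with (\ref{eq:hautus}),
\[
c_0\leq(1+2\|S\|)\|N_t'u\|+\sigma(2\|S\|+\|W\|).
\]
So the smallest singular value of $N_t$ is bounded away from zero in probability, and $I_k-B_{\hth}'B_{\hth}=o_p(1)$. It follows that, uniformly in $s$,
\[
LR(\hT,s)\leq\max\{0,\,-2a_{\hth}'B_{\hth}s-\|a_{\hth}\|^2\}+o_p(1)(1+\|s\|^2).
\]
For any $\alpha'<1/2$, put $z'=\Phi^{-1}(1-\alpha')$. The $1-\alpha'$ quantile of the first term is at most $\max\{0,2z'\|a_{\hth}\|-\|a_{\hth}\|^2\}\leq(z')^2$. The quantile comparison, with $\alpha'\uparrow\alpha$, completes the proof.
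\end{proof}

\section{Proofs of the main results}

\begin{proof}[Proof of Proposition \ref{p:univ}]
Condition on $h$, and let $d_\theta$ be the smallest $1-\alpha$ quantile of $F_\theta(S^*)$. Then $c_\alpha(h,\Theta)\geq d_\theta$ for each $\theta\in\Theta$. Whatever the search rule, a rejection therefore implies
\begin{equation}\label{eq:U}
S\in\mathcal U=\bigcup_{\theta\in\R^q}\{s:F_\theta(s)>d_\theta\}.
\end{equation}
Each set $\{F_\theta\leq d_\theta\}$ is closed and convex, with probability at least $1-\alpha$. If $s$ lies outside it, then the set is contained in a half-space $\{x:u'x\leq t\}$ with $\|u\|=1$ and $t<u's$. This forces $t\geq z$, and so $\|s\|>z$. The bound follows.

For equality, let $\gamma:\R\to\R^k$ be continuous, with $\gamma(0)=0$ and with $\gamma(1),\gamma(2),\dots$ forming a dense subset of the sphere of radius $z$. Put $g(\theta)=S-\gamma(\theta)$. Then $F_j(s)=2\gamma(j)'s-z^2$, and the set $\{0,j\}$ has critical value $z^2$. If $\|S\|>z$, there is a first $j$ with $\gamma(j)'S>z^2$, and the test with $\hT=\{0,j\}$ rejects. Otherwise take $\hT=\{0\}$.
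\end{proof}

\begin{proof}[Proof of Theorem \ref{t:strong}]
We have $h(\theta)=-H\theta$ with $H=\mu+O_p(1)$. Also $\|\Sigma(\theta,\theta)\|\leq(1+\|\theta\|^2)\|\widetilde\Sigma\|$. So there is $c_1>0$ such that, with probability tending to one,
\[
\|a_\theta\|\geq c_1\sqrt T\,\|\theta\|/\sqrt{1+\|\theta\|^2}\qquad\text{for all }\theta .
\]
By (\ref{eq:small}) and Assumption \ref{a:strong}, with probability tending to one, $LR(\Theta_T,s)=0$ for all $s$ in any fixed ball. This proves the first claim. The same bound gives $\sqrt T\hth=O_p(1)$.

Let $\Gamma_0=\Sigma(0,0)^{-1/2}\Gamma$, and let $V$ be the projection of $S$ on the columns of $\Gamma_0$. Uniformly over bounded $t$ and $s$,
\[
F_{t/\sqrt T}(s)=2s'\Gamma_0t-\|\Gamma_0t\|^2+o_p(1).
\]
At $s=S$, the leading term equals $\|V\|^2-\|\Gamma_0t-V\|^2$. Hence $\Gamma_0\sqrt T\hth=V+o_p(1)$, and the statistic is $\|V\|^2+o_p(1)$. Uniformly over bounded $s$,
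\[
LR(\hT,s)=\max\{0,\,2V's-\|V\|^2\}+o_p(1).
\]
By the quantile comparison, applied in both directions, the critical value is $\max\{0,2z\|V\|-\|V\|^2\}+o_p(1)$. The limiting statistic exceeds the limiting critical value exactly when $\|V\|>z$, and ties have probability zero. Finally, $\|V\|^2\sim\chi^2_q$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{t:one}(i) and \ref{t:many}(i)]
By enlarging the constants, we may assume $\alpha<1/240$. Condition on $h$. It suffices to bound the probability of the set $\mathcal U$ in (\ref{eq:U}). Values of $\theta$ at which $F_\theta$ is constant contribute nothing to it. A union of open sets in $\R^k$ equals a countable subunion. By monotone convergence, it is therefore enough to bound the union over an arbitrary finite set $\Theta$ of the remaining values.

Put $\Delta(\theta)=\det\Sigma(\theta,\theta)>0$ and $n=2k$. The vector $h(\theta)+\Sigma(\theta,0)\Sigma(0,0)^{-1/2}s$ is affine in $\theta$, and $\Sigma(\theta,\theta)$ is quadratic in $\theta$. The adjugate formula, used for this purpose by Moreira, Newey, and Sharifvaghefi (2026), shows that
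\[
P_s(\theta)=\Delta(\theta)\{F_\theta(s)-\E F_\theta(S^*)\}
\]
is a polynomial in $\theta$ of degree at most $n$. If $\widetilde\Sigma=\Omega\otimes\Psi$, the same holds with $\Delta(\theta)=b(\theta)'\Omega b(\theta)$ and $n=2$.

Let $w(\theta)=\Delta(\theta)\{d_\theta-\E F_\theta(S^*)\}$, which is positive on $\Theta$ by Lemma \ref{l:tail}. Let $\mathcal X$ be a detecting set for $\varepsilon=z^{-2}$. It does not depend on $s$. If $F_\theta(S)>d_\theta$ for some $\theta\in\Theta$, then $P_S(\theta)>w(\theta)$. So at some point of $\mathcal X$, either $P_S<-33w$ or $P_S>(1-\varepsilon)w$. By Lemma \ref{l:tail}, this has probability at most $6\alpha|\mathcal X|$.

Note that $z^2\leq2L$. For $q=1$, Lemma \ref{l:mesh}(b) gives $|\mathcal X|\leq Cn\sqrt L$, which proves Theorem \ref{t:one}(i).

For general $q$, we may assume $n\leq2/\alpha$, since otherwise the claimed bound exceeds one. Take $m=\lceil K_qL^2\rceil$ in Lemma \ref{l:mesh}(a). Then
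\[
m\varepsilon/34\geq K_qL/68,\qquad\log N\leq(q+1)\log(K_qL^2+2)+q(L+1).
\]
For a large enough constant $K_q$, the condition of the lemma holds for all $L\geq\log240$. Thus $|\mathcal X|\leq C_qn^qL^{2q+2}$, which proves Theorem \ref{t:many}(i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:one}(ii)]
For $\mathcal A\subset\R^k$, let $\pi(\mathcal A)$ be the probability that $2v'S-\|v\|^2>z^2$ for some $v\in\mathcal A$. This probability is approached along finite subsets of any dense subset of $\mathcal A$. For a finite set, it is lower semicontinuous in the points. By Lemma \ref{l:curve}, we therefore obtain the lower bound $\pi(\mathcal A)-\eta$ if admissible curves pass arbitrarily close to all points of each such finite subset.

It is enough that the curves have a common denominator of degree at most $k$ and numerators of lower degree. Indeed, a common factor raises the degree to $k$, and a small perturbation then makes the numerators linearly independent.

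First let $\mathcal A$ be the union of the coordinate axes, and take $\gamma(t)=\sum_{i=1}^k\delta e_i/(t-i)$. For $x\neq0$, we have $\gamma(i+\delta/x)\to xe_i$ as $\delta\to0$. Here
\[
\pi(\mathcal A)=\Pr\big(\max_iS_i^2>z^2\big)=1-(1-2\alpha)^k .
\]

Next let $m=\lfloor k/3\rfloor\geq1$. Let $\mathcal A$ be the union of the circles of radius $z$ about the origin in the planes spanned by $e_{2j-1}$ and $e_{2j}$, for $j\leq m$. Take
\[
\gamma(t)=\sum_{j=1}^m\gamma_j\Big(\frac{t-j}{\delta}\Big),\qquad
\gamma_j(x)=z\,\frac{(1-x^2)e_{2j-1}+2xe_{2j}}{(1+x^2)(1-\delta'x)} .
\]
The common denominator has degree $3m\leq k$, and each $\gamma_j$ vanishes at infinity. So $\gamma(j+\delta x)\to\gamma_j(x)$ as $\delta\to0$. As $\delta'\to0$, $\gamma_j(x)$ converges to a parametrization of the $j$th circle with one point removed. Here
\[
\pi(\mathcal A)=\Pr\big\{\max_j(S_{2j-1}^2+S_{2j}^2)>z^2\big\}=1-\big(1-e^{-z^2/2}\big)^m .
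\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:one}]
The upper bound is Theorem \ref{t:one}(i). Normal tail bounds give $e^{-z^2/2}\geq\alpha\max\{2,\sqrt{2\pi}z\}$ and $L\leq C(1+z^2)$, so $e^{-z^2/2}\geq c\alpha\sqrt L$. The lower bound follows from (\ref{eq:low}), $\lfloor k/3\rfloor\geq k/5$, and
\begin{equation}\label{eq:bin}
1-(1-p)^m\geq\tfrac12\min\{1,mp\},\qquad p\in[0,1].
\end{equation}

If $\alpha$ is a small enough multiple of $\alpha_0/\{k\sqrt{\log(k/\alpha_0)}\}$, the upper bound is at most $\alpha_0$. Conversely, suppose $\bar\alpha(k,1)\leq\alpha_0<1/2$. Then (\ref{eq:low}) and (\ref{eq:bin}) give $k\alpha\sqrt L\leq C\alpha_0$. In particular $\alpha\leq C\alpha_0/k$. Together with $L\geq\log2$, this implies $L\geq c\log(k/\alpha_0)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:many}(ii)]
Let $\ell_i=(1,i,\dots,i^q)'$ for $i=1,\dots,k$. Any $q+1$ of these vectors are linearly independent. By compactness, there is $\delta>0$ such that every unit vector $b$ satisfies $|\ell_i'b|<2\delta$ for at most $q$ indices $i$.

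Put $R_i=\xi_i\ell_i+\sigma W_i$, where the $\xi_i\in\R$ and $W_i\in\R^{q+1}$ are independent and standard normal. Let the $i$th row of $R$ be $R_i'$ with its last $q$ entries multiplied by a constant $\kappa>0$. This is a null design with $\mu=0$ and positive definite variance. The $i$th standardized moment at $\theta$ is the standardization of $R_i'\bar b(\theta)$, where $\bar b(\theta)=b(\kappa\theta)/\|b(\kappa\theta)\|$.

The map $\bar b$ is $\kappa$-Lipschitz. Choose $\kappa$ so that $\kappa\rho\max_i\|\ell_i\|\leq\delta$, and so that $\ell_i'\bar b(\theta)\neq0$ for all $i$ and all $\theta\in\Theta_P$. The second requirement excludes only finitely many values of $\kappa$. Let $\delta_0\leq\delta$ be a positive lower bound for $|\ell_i'\bar b(\theta)|$ on $\Theta_P$.

Now let $\sigma\to0$. The rows are independent, so
\[
F_\theta(s)=\sum_i\{s_i^2-(a_{\theta,i}+B_{\theta,ii}s_i)^2\},
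\]
and the $i$th term is always at most $s_i^2$. The residual from regressing $R_i$ on its first coordinate has variance $O(\sigma^2)$. If $|\ell_i'\bar b(\theta)|\geq\delta_0$, then $R_i'\bar b(\theta)$ has variance at least $\delta_0^2$. Uniformly over such $\theta$, we therefore have $a_{\theta,i}=O_p(\sigma)$ and $1-B_{\theta,ii}^2=O(\sigma^2)$, and the $i$th term is $o_p(1)(1+s_i^2)$.

Let $\mathcal I=\{i:|\ell_i'\bar b(\hth)|<2\delta\}$, so that $|\mathcal I|\leq q$. For $i\notin\mathcal I$, we have $|\ell_i'\bar b(\theta)|\geq\delta_0$ on $\Theta_P$ and on the ball of radius $\rho$ about $\hth$. Hence, uniformly over the rules in the theorem,
\[
LR(\hT,s)\leq\sum_{i\in\mathcal I}s_i^2+o_p(1)(1+\|s\|^2).
\]
The set $\mathcal I$ is held fixed when $S^*$ is drawn. By the quantile comparison, the critical value is at most $\chi^2_{q,1-\alpha}+o_p(1)$.

For the statistic, take any set $\mathcal J$ of $q$ indices and a unit vector $b$ with $R_i'b=0$ for $i\in\mathcal J$. For these indices $|\ell_i'b|\leq\sigma\|W_i\|/|\xi_i|=o_p(1)$. So, with probability tending to one, $|\ell_i'b|\geq2\delta$ for every $i\notin\mathcal J$. The objective in the direction $b$ is then $\sum_{i\notin\mathcal J}S_i^2+o_p(1)$. The directions $\pm\bar b(\theta)$ are dense in the sphere, so $Q(\hth)$ is no larger. Therefore
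\[
LR(\hT,S)\geq\max_{|\mathcal J|=q}\sum_{i\in\mathcal J}S_i^2-o_p(1).
\]
The maximum is distributed as $M_{k,q}$. Taking $\sigma$ small completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:many}]
The upper bound is Theorem \ref{t:many}(i). For the lower bound, put $x=\chi^2_{q,1-\alpha}$, $p=\Pr(\chi^2_1>x/q)$ and $m=\lfloor k/q\rfloor\geq k/(2q)$. Form $q$ disjoint groups of $m$ variables. If each group contains a variable above $x/q$, then $M_{k,q}>x$. By (\ref{eq:bin}),
\[
\Pr(M_{k,q}>x)\geq\{1-(1-p)^m\}^q\geq2^{-q}\min\{1,m^qp^q\}.
\]
The middle expression tends to one as $k\to\infty$. Standard chi-square tail bounds give
\[
p\geq c_q(1+x)^{-1/2}e^{-x/(2q)},\qquad\alpha\leq C_q(1+x)^{q/2-1}e^{-x/2},\qquad1+x\leq C_qL .
\]
Hence $p^q\geq c_q\alpha L^{1-q}$, and Theorem \ref{t:many}(ii) gives the result.
\end{proof}

\end{document}
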